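# Degrees of Freedom under Contraction: A Sharp Kneser–Poulsen Law for the Attention Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The degrees of freedom (DoF) of the attention kernel have been proposed as a layer-by-layer measure of how many features linear attention needs. One expects a layer that moves all tokens closer together to lower this number, and linear contractions do. We show that nonlinear contractions can raise it, and we find the exact exponent. At fixed accuracy, a contraction into $\mathbb R^d$ turns $(\log\frac dt)^t$ degrees of freedom into at most $(\frac dt)^{(1+o(1))t}$, and one ReLU layer attains this bound. The entropy of the kernel spectrum grows by a factor of $(1+o(1))\log d/\log\log d$ in the worst case. Growth of the DoF by more than a constant factor is excluded only when the Lipschitz constant is $O(1/\sqrt{\log d})$. The upper bound on the exponent rests on a dimension-free theorem: few degrees of freedom force the tokens into small clusters.

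## 1 Introduction

Linear attention replaces the attention kernel by an inner product of finitely many features. Nishikawa, Higuchi and Suzuki (2025) choose the number of features in each layer from the degrees of freedom
$$N_\lambda=\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1},$$
where $\Sigma$ is the integral operator of the kernel under that layer's input distribution. In their measurements, the DoF rise and fall between consecutive layers and are small in the last ones.

Self-attention dynamics tend to cluster tokens (Geshkovski et al., 2023). This suggests a geometric reading of those measurements: tokens approach one another, all normalized kernel values increase, and fewer features are needed. We ask whether that inference is valid.

> *If a layer moves every pair of tokens closer together, how many degrees of freedom can it create?*

This is a spectral counterpart of the Kneser–Poulsen conjecture, which says that a union of balls cannot gain volume when the centers are contracted. For the DoF, monotonicity fails. In head dimension $d$, a contraction can turn $d$ degrees of freedom into $d^{(1+o(1))\log d/\log\log d}$, and it can do no worse.

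Our contributions are the following.

- We prove an **exact growth law** for the DoF under Lipschitz maps, including the leading constant in the exponent (Theorem 2). We do the same for the spectral entropy (Theorem 3).
- We show that the **critical Lipschitz constant** has order $1/\sqrt{\log d}$ (Theorem 4).
- We prove a **dimension-free clustering theorem** for distributions with few DoF (Theorem 5). Its key step is that random projections essentially never create DoF. The extremal layer is, correspondingly, an inverse Johnson–Lindenstrauss map.

**Other related works.** Bezdek and Connelly (2002) proved the Kneser–Poulsen conjecture in the plane. Aishwarya and Li (2025, 2026) proved entropic versions in all dimensions. In particular, contracting $X$ does not increase the differential entropy of $X$ plus Gaussian noise. Theorem 3 shows that the spectral entropy of the Gaussian kernel, studied by Bach (2023) and as the log Vendi score by Friedman and Dieng (2023), violates the analogous statement by an unbounded factor.

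The closest earlier result we know is by Jozsa and Schlienz (2000). They found that the von Neumann entropy of an ensemble of pure states can rise while all pairwise overlaps rise. Their states are unconstrained, whereas ours must come from points of $\mathbb R^d$. We know of no previous determination of the size of the effect in this setting. Janz et al. (2026) bound the largest effective dimension on a given domain, and Takhanov (2026) compares spectral and metric dimensions of a domain. Our question instead compares a distribution with its image.

We use three known tools: majorization for Schur products (Bapat and Sunder, 1985), Taylor features (Cotter et al., 2011), and the near-Gaussianity of random projections (Diaconis and Freedman, 1984). For the last we follow the second-moment and transport approach of Reeves (2017).

**Notations.** Logarithms are natural, $|\cdot|$ is the Euclidean norm, and balls are closed. We write $T_\#\rho$ for the image of a probability measure $\rho$ under $T$, and $\mathrm{Poi}(D)$ for a Poisson variable with mean $D$. A map is called $\Lambda$-Lipschitz if it is so on the support of $\rho$. By Kirszbraun's theorem, we may then take it to be $\Lambda$-Lipschitz everywhere. A *contraction* is a $1$-Lipschitz map.

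## 2 The Attention Kernel and its Degrees of Freedom

**Attention kernel.** After rescaling tokens by $d^{-1/4}$, the attention kernel is
$$e^{\langle x,y\rangle}=e^{|x|^2/2}\,K(x,y)\,e^{|y|^2/2},\qquad K(x,y):=e^{-|x-y|^2/2}.$$
The outer factors can be absorbed into any feature map, so we work with $K$. For tokens of a common norm, the two kernels are proportional.

Let $\rho$ be a probability measure on $\mathbb R^p$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the integral operator $\Sigma$ of $K$ on $L_2(\rho)$. They sum to one. Put
$$N_\lambda(\rho)=\sum_i\frac{\mu_i}{\mu_i+\lambda},\qquad F_M(\rho)=\sum_{i\le M}\mu_i .$$
Then $1-F_M$ is the least mean squared error of projecting the feature map of $K$ onto $M$ dimensions. For a random vector $X$, we write $F_M(X)$ for $F_M$ of its law.

**Degrees of freedom at a given accuracy.** The number $\lambda N_\lambda$ is the trace lost when $\Sigma$ is replaced by its ridge approximation $\Sigma^2(\Sigma+\lambda I)^{-1}$. It increases continuously and strictly from $0$ to $1$. For $\varepsilon\in(0,1)$, define
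$$\mathrm{DoF}_\varepsilon(\rho):=N_\lambda(\rho)\quad\text{at the unique }\lambda\text{ with }\lambda N_\lambda(\rho)=\varepsilon .$$
Since $N_\lambda\ge 1/(1+\lambda)$, we have $\mathrm{DoF}_\varepsilon\ge1-\varepsilon$. Since $\mu_i\le1/M$ for $i>M$,
$$\frac{1-F_M}{1+1/(\lambda M)}\le\lambda N_\lambda\le\lambda M+1-F_M.\tag{1}$$
Consequently, for $a>0$,
$$F_M\ge1-\varepsilon+a\ \Rightarrow\ \mathrm{DoF}_\varepsilon\le M/a,\qquad\quad M\ge\mathrm{DoF}_\varepsilon/a\ \Rightarrow\ F_M\ge1-\varepsilon-a.\tag{2}$$
Thus $\mathrm{DoF}_\varepsilon$ is the optimal number of features, up to a constant factor and a small change in accuracy.

**Linear layers.** The expected monotonicity holds for linear maps. This is a standard consequence of majorization, recalled in Appendix A.

**Proposition 1.** *If $A$ is linear and $\|A\|_{\rm op}\le1$, then $F_M(A_\#\rho)\ge F_M(\rho)$ for all $M$, and $N_\lambda(A_\#\rho)\le N_\lambda(\rho)$ for all $\lambda$.*

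## 3 Degrees of Freedom of a Lipschitz Image

Throughout, $T$ maps $\mathbb R^p$ to $\mathbb R^d$, and no bound depends on $p$. For example, $T$ may be a layer acting on the residual stream, followed by the projection into a head.

### 3.1 The Exact Growth Law

**Theorem 2.** *Fix $0<\varepsilon<\varepsilon'<1$ and $\eta\in(0,1/2]$. There is a constant $C$ with the following property. Let $\Lambda,t>0$ and $d\in\mathbb N$ satisfy*
$$t\ge C(1+\Lambda^2),\qquad \ell:=\log(d/t)\ge C,\qquad L:=\Lambda^2\ell\ge C .$$

*(i) For every $\rho$ and every $\Lambda$-Lipschitz map $T$ into $\mathbb R^d$,*
$$\mathrm{DoF}_\varepsilon(\rho)\le L^{t/\Lambda^2}\quad\Longrightarrow\quad\mathrm{DoF}_{\varepsilon'}(T_\#\rho)\le(d/t)^{(1+\eta)t}.$$

*(ii) There are a finitely supported $\rho$ on $\mathbb R^d$ and a layer $T(x)=\mathrm{ReLU}(Wx-b)$ of width $d$, which is $\Lambda$-Lipschitz on the support of $\rho$, such that*
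$$\mathrm{DoF}_\varepsilon(\rho)\le L^{t/\Lambda^2}\quad\text{and}\quad\mathrm{DoF}_{\varepsilon'}(T_\#\rho)\ge(d/t)^{(1-\eta)t}.$$
*Both $\rho$ and $T_\#\rho$ are supported on spheres centered at the origin.*

*(iii) For the same pair, at the common tolerance $\lambda=(t/d)^{(1-\eta)t}$,*
$$N_\lambda(\rho)\le\lambda^{-\eta}\quad\text{and}\quad N_\lambda(T_\#\rho)\ge(1-\eta)/\lambda .$$

The proof is in Appendix C. By (i) and (ii), the logarithm of the DoF is multiplied in the worst case by
$$(1+o(1))\,\frac{L}{\log L}.$$
For contractions with $1\ll t\le d^{o(1)}$, the law reads $(\log d)^t\mapsto d^{(1+o(1))t}$. The example in the introduction is $t=\log d/\log\log d$.

Item (iii) treats a tolerance shared between layers, as in Nishikawa et al. (2025). There a contraction can lift the DoF from $\lambda^{-o(1)}$ almost to the universal ceiling $1/\lambda$.

The law is simplest for the area under the DoF curve, which is the spectral entropy (Bach, 2023):
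$$S(\rho):=\int_0^\infty\Big(N_\lambda(\rho)-\frac1{1+\lambda}\Big)d\lambda=-\sum_i\mu_i\log\mu_i .$$

**Theorem 3.** *As $d\to\infty$,*
$$\sup_{\rho,\,T}\frac{S(T_\#\rho)}{S(\rho)}=(1+o(1))\frac{\log d}{\log\log d},$$
*where $0<S(\rho)<\infty$ and $T$ ranges over contractions into $\mathbb R^d$.*

The proof is in Appendix D.

### 3.2 How Much Contraction Is Enough

**Theorem 4.** *Fix $0<\varepsilon<\varepsilon'<1$. There are $c,C>0$ such that, for all $d$ and all $\Lambda\in(0,1]$,*
$$C^{-1}\exp\big(d\,e^{-C/\Lambda^2}\big)\le\sup_{\rho,\,T}\frac{\mathrm{DoF}_{\varepsilon'}(T_\#\rho)}{\mathrm{DoF}_\varepsilon(\rho)}\le C\exp\big(Cd\,e^{-c/\Lambda^2}\big),$$
*where $T$ ranges over $\Lambda$-Lipschitz maps into $\mathbb R^d$.*

The proof is in Appendix E. The ratio is bounded when $\Lambda^2\log d\le c$, and it is at least $C^{-1}e^{\sqrt d}$ when $\Lambda^2\log d\ge2C$. In particular, no fixed contraction factor suffices in all dimensions. Theorem 4 also covers DoF exponential in $d$, which lie beyond the range of Theorem 2.

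### 3.3 Few Degrees of Freedom Force Small Clusters

Lipschitz maps send covers by balls to covers by balls, so we convert spectral information into a cover. Kernel values fall below $1/M$ at squared distance $2\log M$. A cover at that scale gives only the exponent $O(\log d)$. The next theorem shrinks the squared radius by an arbitrarily large factor, while the number of balls stays polynomial in $M$.

**Theorem 5.** *For every $\eta\in(0,1/2)$ there is $C$ such that the following holds. Let $\gamma,D\ge C$ and $1\le M\le\gamma^{(1-\eta)D}$. For every $p$ and every probability measure $\rho$ on $\mathbb R^p$, there are at most $\gamma^{\gamma D}$ balls of radius $\sqrt D$ whose union has measure at least $F_M(\rho)-2\eta$.*

In words, about $M^\gamma$ balls of squared radius $\log M/\log\gamma$ suffice. Taking $\gamma$ slightly below $\log d$ produces the factor $\log\log d$.

The proof, in Appendix B, examines the tokens around the mode of a kernel density estimate. If they are far from the mode, their directions are nearly orthogonal. A random projection then makes them nearly Gaussian without creating many DoF. The Gaussian spectrum is explicit, and it is too flat to be captured by $M$ features.

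## 4 An Extremal Layer

Fix a small $a>0$. Take unit vectors $u_1,\dots,u_n\in\mathbb R^k$ with $\langle u_i,u_j\rangle\le a$ for $i\ne j$. They exist whenever $k\ge5a^{-2}\log n$: apply Hoeffding's inequality and a union bound to normalized random sign vectors.

Put $r=\sqrt a/\Lambda$, let $\rho_0$ be uniform on $\{ru_i\}$, and define
$$T_0(x)=\Lambda\big(\mathrm{ReLU}(\langle u_i,x\rangle-ar)\big)_{i\le n}\in\mathbb R^n .$$
Then $T_0(ru_i)=\Lambda(1-a)r\,e_i$. The map is $\Lambda$-Lipschitz on the support, because for $i\ne j$,
$$|T_0(ru_i)-T_0(ru_j)|^2=2\Lambda^2(1-a)^2r^2\le\Lambda^2|ru_i-ru_j|^2 .$$

The output is a regular simplex, and its off-diagonal kernel value is $1-\beta$, where $\beta=1-e^{-a(1-a)^2}$. Its spectrum consists of one top eigenvalue and $n-1$ *small* eigenvalues equal to $\beta/n$. When $n\ge2/a$, their total mass $q=\beta(1-1/n)$ satisfies
$$a(1-3a)\le q\le a.\tag{3}$$

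For $\Lambda=1$, distances barely change. Yet a spectral mass of about $a$, previously carried by $O_a(\log n)$ directions, is now spread over $n-1$ directions. The example in Theorem 2 consists of independent copies of this block.

## 5 Conclusion

The DoF of the attention kernel decrease under linear contractions, but a nonlinear contraction can multiply their logarithm by $(1+o(1))\log d/\log\log d$. This factor is optimal. Shrinking distances alone therefore cannot explain a fall in DoF across layers, although Lipschitz bounds do limit their rise.

**Limitation and Future Work.** The results are worst-case and asymptotic, and we make no empirical claim about trained models. They concern the normalized kernel. For the unnormalized kernel with varying token norms, a layer also reweights the input distribution, and we do not treat that effect. The exact constant in the threshold $\Lambda\asymp1/\sqrt{\log d}$ remains open.

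## References

- G. Aishwarya and D. Li. The Kneser–Poulsen phenomena for entropy. *IMRN*, 2025.
- G. Aishwarya and D. Li. Gaussian convolution, internal energies, and the Kneser–Poulsen conjecture. arXiv:2609.07041, 2026.
- F. Bach. Information theory with kernel methods. *IEEE Trans. Inf. Theory*, 2023.
- R. Bapat and V. Sunder. On majorization and Schur products. *Linear Algebra Appl.*, 1985.
- K. Bezdek and R. Connelly. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math.*, 2002.
- A. Cotter, J. Keshet and N. Srebro. Explicit approximations of the Gaussian kernel. arXiv, 2011.
- P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
- D. Friedman and A. B. Dieng. The Vendi score. *TMLR*, 2023.
- B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.
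- D. Janz, A. Akhavan and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- R. Jozsa and J. Schlienz. Distinguishability of states and von Neumann entropy. *Phys. Rev. A*, 2000.
- N. Nishikawa, R. Higuchi and T. Suzuki. Degrees of freedom for linear attention: distilling softmax attention with optimal feature efficiency. arXiv:2507.03340, 2025.
- C. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
- G. Reeves. Conditional central limit theorems for Gaussian projections. *ISIT*, 2017.
- R. Takhanov. On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139, 2026.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- A. Wehrl. General properties of entropy. *Rev. Mod. Phys.*, 1978.

---

# Appendix

## A Basic Tools and Proof of Proposition 1

We extend the notation $F_M$ to any bounded positive semidefinite kernel $K'(x,y)=\langle\psi(x),\psi(y)\rangle$ on a probability space. Its integral operator $\Sigma_{K'}$ has the same nonzero spectrum as $\mathbb E[\psi\otimes\psi]$. By Ky Fan's principle,
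$$F_M(K')=\max_Q\operatorname{tr}(Q\Sigma_{K'})=\max_P\mathbb E|P\psi|^2 .$$
Here $Q$ and $P$ are orthogonal projections of rank at most $M$, in $L_2$ and in feature space respectively. The first maximum is unchanged if $Q$ ranges over all $0\preceq Q\preceq I$ with $\operatorname{tr}Q\le M$. In particular, $F_M$ is convex, subadditive and monotone in the kernel.

**Lemma 6.** *For such kernels on a common probability space:*

*(a) $F_{nM}(K_1+\dots+K_n)\ge\sum_jF_M(K_j)$.*

*(b) If $K_2(x,x)\le1$, then $F_M(K_1K_2)\le F_M(K_1)$.*

*(c) If $K_1,K_2$ have unit diagonal, then $F_{M_1M_2}(K_1K_2)\ge F_{M_1}(K_1)+F_{M_2}(K_2)-1$.*

*Proof.* (a) Project onto the sum of the optimal subspaces of $L_2$.

(b) Write $K_2(x,y)=\sum_i\chi_i(x)\chi_i(y)$, and let $D_i$ be multiplication by $\chi_i$. Then $\sum_iD_i^2\preceq I$ and $\Sigma_{K_1K_2}=\sum_iD_i\Sigma_{K_1}D_i$. So $\operatorname{tr}(Q\Sigma_{K_1K_2})=\operatorname{tr}(Q'\Sigma_{K_1})$ with $Q'=\sum_iD_iQD_i$. This operator satisfies $0\preceq Q'\preceq I$ and $\operatorname{tr}Q'\le M$.

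(c) Take the tensor product of the optimal feature projections, and use $xy\ge x+y-1$ on $[0,1]^2$. ∎

*Proof of Proposition 1.* With $B=(I-A^\top A)^{1/2}$, we have $K(x,y)=K(Ax,Ay)K(Bx,By)$. Lemma 6(b) gives the first claim. The second follows from
$$N_\lambda=\int_0^\infty\sum_i\min(\mu_i,s)\,\frac{2\lambda\,ds}{(s+\lambda)^3},\qquad\sum_i\min(\mu_i,s)=\inf_{M\ge0}(Ms+1-F_M).\qquad∎$$

For real $s>0$, let $R(p,s)=\binom{p+\lfloor s\rfloor}{p}$ be the number of monomials of degree at most $s$ in $p$ variables. We use the bounds
$$\log R(p,s)\le s\log\big(e(1+p/s)\big),\qquad R(p,s)\le e^{bs}(1-e^{-b})^{-p}\quad(b>0).\tag{4}$$
The first is the usual binomial estimate. The second follows by summing $e^{b(s-\deg)}$ over all monomials.

**Lemma 7.** *Let $X$ be a random vector in $\mathbb R^p$.*

*(a) $1-F_{R(p,s)}(X)\le\mathbb E|X|^2/s$.*

*(b) Suppose finitely many balls, with squared radii $D_i$, together contain $X$ with probability at least $\alpha$. If $\mathbb P(\mathrm{Poi}(D_i)>s_i)\le a$ for all $i$, then $F_M(X)\ge\alpha-a$ for $M=\sum_iR(p,s_i)$.*

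*Proof.* Use the feature map $\psi(x)=e^{-|x|^2/2}\bigoplus_{j\ge0}x^{\otimes j}/\sqrt{j!}$ into symmetric tensors. The projection onto degrees at most $s$ has rank $R(p,s)$, and it misses squared norm $\mathbb P(\mathrm{Poi}(|x|^2)>s)$. Markov's inequality gives (a).

Translations preserve $K$, so they act unitarily on feature space. The same construction can therefore be centered at any point. Projecting onto the sum of the resulting subspaces gives (b). ∎

## B Proof of Theorem 5

We use two published facts.

- **Transport inequality** (Talagrand, 1996). For every probability measure $\nu$ on $\mathbb R^k$, the quadratic Wasserstein distance satisfies $W_2^2(\nu,\mathcal N(0,I_k))\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I_k))$.
- **Gaussian spectrum** (Rasmussen and Williams, 2006, §4.3.1). Under $\mathcal N(0,\sigma^2)$ on $\mathbb R$, the eigenvalues of $K$ are $(1-\xi)\xi^j$ for $j\ge0$, where $\xi\in(0,1)$ solves $\xi/(1-\xi)^2=\sigma^2$.

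**Lemma 8.** *For every $\eta\in(0,1/2)$ there is $C$ such that the following holds. Let $\gamma,D\ge C$ and $M\le\gamma^{(1-\eta)D}$. Let $Y$ be a random vector in $\mathbb R^p$ with $|Y|^2\ge D$, and suppose that $U=Y/|Y|$ satisfies*
$$\mathbb P(\langle U,u\rangle>s)\le2e^{-\gamma Ds^2}\quad\text{for all unit vectors }u\text{ and all }s>0.\tag{5}$$
*Then $F_M(Y)<\eta$.*

*Proof.* Set
$$a=\frac\eta{10},\quad\delta=\frac{a^3}{16},\quad k=\Big\lfloor\frac{\delta^2\gamma D}{\log(1/\delta)}\Big\rfloor,\quad v=\frac{(1-2a)D}k,\quad n=\lfloor(1-a)D\rfloor .$$
Then $k\le\gamma D$ and $v=O_a(1/\gamma)$. We take $C$ large enough that $v\le a$, $\ D\ge3/a^3$ and $\delta k\ge\log3$.

**Step 1: removing the radii.** For $y,y'$ with directions $u,u'$, put $K_j(y,y')=\langle u,u'\rangle^j$ and $\pi_j(y)=\mathbb P(\mathrm{Poi}(|y|^2)=j)$. Then
$$K(y,y')=\sum_{j\ge0}\sqrt{\pi_j(y)\pi_j(y')}\,K_j(y,y').$$
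By Chebyshev's inequality, the terms with $j<n$ have total trace at most $\mathbb P(\mathrm{Poi}(D)<n)\le a$. The remaining sum is $K_n$ times a positive semidefinite kernel with diagonal at most one. Subadditivity and two uses of Lemma 6(b) give
$$F_M(Y)-a\le F_M(K_n)\le F_M(K_j)\qquad(0\le j\le n).\tag{6}$$

**Step 2: a random projection creates few DoF.** Let $G$ be an independent $k\times p$ matrix of standard Gaussians. For fixed $G$, put $X_G=\sqrt v\,GU$. Its kernel, averaged over $G$, is
$$\mathbb E_GK(\sqrt vGu,\sqrt vGu')=\big(1+2v-2v\langle u,u'\rangle\big)^{-k/2}=\sum_{j\ge0}w_jK_j .$$
The weights $(w_j)$ form a negative binomial distribution with mean $kv=(1-2a)D$ and variance $kv(1+2v)\le3D$. Hence $\sum_{j>n}w_j\le a$. Let $M_1=(n+1)M$. Convexity, Lemma 6(a) and (6) yield
$$\mathbb E_GF_{M_1}(X_G)\ge F_{M_1}\Big(\sum_{j\le n}w_jK_j\Big)\ge\sum_{j\le n}w_jF_M(K_j)\ge F_M(Y)-2a.\tag{7}$$

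**Step 3: the projection is nearly Gaussian.** Put $\theta=1-\delta$ and $V_G=\sqrt\theta\,GU+\sqrt\delta\,Z'$, where $Z'$ is an independent standard Gaussian vector. For fixed $G$, let $f_G$ be the density of $V_G$ relative to $\mathcal N(0,I_k)$.

In one dimension, the relative density of $\mathcal N(\sqrt\theta g,1-\theta)$ is $\sum_j\theta^{j/2}h_j(g)h_j(\cdot)$, where the $h_j$ are the orthonormal Hermite polynomials. Two such densities have inner product $\sum_j\theta^jh_j(g)h_j(g')$. If $g,g'$ are standard Gaussians with correlation $c$, the expectation of this sum is $(1-\theta c)^{-1}$.

The rows of $G$ are independent. So, with $U'$ an independent copy of $U$,
$$\mathbb E_G\|f_G\|_2^2=\mathbb E\big(1-\theta\langle U,U'\rangle\big)^{-k}\le(1-\delta)^{-k}+\delta^{-k}\cdot2e^{-\gamma D\delta^2}\le3e^{2\delta k}.$$
Here we split according to whether $\langle U,U'\rangle>\delta$, and used (5) and the choice of $k$.

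By Jensen's inequality, the relative entropy of $V_G$ is at most $\log\|f_G\|_2^2$, and its mean over $G$ is at most $3\delta k$. Also $\mathbb E|V_G-GU|^2=2k(1-\sqrt\theta)\le2\delta k$. The transport inequality and the triangle inequality give
$$\mathbb E_GW_2^2\big(X_G,\mathcal N(0,vI_k)\big)\le v\,(12\delta k+4\delta k)\le a^3D.\tag{8}$$

**Step 4: passing to the Gaussian.** Fix $G$, and couple $X_G$ optimally with $Z\sim\mathcal N(0,vI_k)$. Put $H=\sqrt{(1-a)/a}\,(Z-X_G)$. Then
$$\sqrt{1-a}\,Z=\sqrt{1-a}\,X_G+\sqrt a\,H$$
is the image of $(X_G,H)$ under a linear contraction. Let $M_2=R(k,aD)$. By Proposition 1, Lemma 6(c) and Lemma 7(a),
$$F_{M_1M_2}(\sqrt{1-a}\,Z)\ge F_{M_1}(X_G)-\frac{\mathbb E|Z-X_G|^2}{a^2D}.$$
The left side does not depend on $G$. Averaging and using (7) and (8), we obtain
$$F_{M_1M_2}(\sqrt{1-a}\,Z)\ge F_M(Y)-3a.\tag{9}$$

**Step 5: the Gaussian spectrum.** Let $\sigma^2=(1-a)v$, so that $\xi\le v\le a$. The eigenvalues for $\sqrt{1-a}\,Z$ are $(1-\xi)^k\xi^{j_1+\dots+j_k}$. Regard them as a probability distribution on $(j_1,\dots,j_k)$.

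The sum $j_1+\dots+j_k$ has mean $k\sigma^2(1-\xi)\ge(1-4a)D$ and variance $k\sigma^2\le D$. It is therefore below $(1-5a)D$ with probability at most $a$. Hence
$$F_{M_1M_2}(\sqrt{1-a}\,Z)\le a+M_1M_2\,v^{(1-5a)D}.$$
By (4), the logarithm of the last term is at most
$$\big[(1-10a)+a-(1-5a)\big]D\log\gamma+O_a(D)=-4aD\log\gamma+O_a(D).$$
This is below $\log a$ for large $C$. Together with (9), we get $F_M(Y)\le5a<\eta$. ∎

*Proof of Theorem 5.* Let $P$ be an optimal feature projection for $F_M(\rho)$, and put $\mathcal X=\{x:|P\psi(x)|^2\ge\eta\}$. Then $\rho(\mathcal X)\ge F_M(\rho)-\eta$. Moreover,
$$F_M(\nu)\ge\eta\quad\text{for every probability measure }\nu\text{ on }\mathcal X.\tag{10}$$

We claim that every such $\nu$ gives mass at least $\frac12(\eta^2/M)^\gamma$ to some ball of radius $\sqrt D$.

The function $f(w)=\int e^{-\gamma|x-w|^2}d\nu(x)$ is continuous and vanishes at infinity. Let $w$ maximize it. By Jensen's inequality, (10) and Cauchy–Schwarz,
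$$f(w)\ge\int f\,d\nu\ge\Big(\iint e^{-|x-y|^2}d\nu\,d\nu\Big)^\gamma=(\operatorname{tr}\Sigma_\nu^2)^\gamma\ge(\eta^2/M)^\gamma .$$
Let $X$ have law $e^{-\gamma|x-w|^2}d\nu(x)/f(w)$, and put $Y=X-w$. The inequality $f(w+h)\le f(w)$ says that
$$\mathbb Ee^{2\gamma\langle h,Y\rangle}\le e^{\gamma|h|^2}\quad\text{for all }h .$$
By Chernoff's bound, $\mathbb P(\langle Y,u\rangle>s)\le e^{-\gamma s^2}$ for all unit vectors $u$ and all $s>0$.

Suppose that $\mathbb P(|Y|^2>D)\ge1/2$. Conditioned on this event, $Y$ satisfies (5), so Lemma 8 gives $F_M<\eta$. But the conditioned $X$ lies in $\mathcal X$, and $F_M$ is translation invariant, which contradicts (10). Therefore
$$\nu\big(B(w,\sqrt D)\big)\ge f(w)\,\mathbb P(|Y|^2\le D)\ge f(w)/2,$$
and the claim follows.

While the uncovered part of $\mathcal X$ has $\rho$-measure above $\eta$, apply the claim to $\rho$ conditioned on that part, and add the resulting ball. Each ball covers new mass at least $\frac\eta2(\eta^2/M)^\gamma$. So the process stops after at most $(2M/\eta^3)^\gamma$ steps. This is at most $\gamma^{\gamma D}$ once $\gamma^{\eta D}\ge2/\eta^3$. ∎

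## C Proof of Theorem 2

Fix $a>0$ with $11a\le\min\{\eta,\ \varepsilon,\ \varepsilon'-\varepsilon,\ 1-\varepsilon'\}$. The estimates below hold once $C$ is large in terms of $a$.

**Item (i).** Let $M=\lceil L^{t/\Lambda^2}/a\rceil$. By (2), $F_M(\rho)\ge1-\varepsilon-a$. Put
$$\gamma=L/\log^2L,\qquad D=(1+4a)t/\Lambda^2 .$$
Since $(1-a)(1+4a)\ge1+2a$ and $\log\gamma/\log L\to1$, we have $M\le\gamma^{(1-a)D}$.

Theorem 5, with $a$ in place of $\eta$, covers mass at least $1-\varepsilon-3a$ by balls of squared radius $D$. The logarithm of their number is at most
$$\gamma D\log\gamma\le2t\ell/\log L\le at\ell .$$
Their images lie in balls of $\mathbb R^d$ with squared radius $(1+4a)t$. Take $s=(1+5a)t$. The Poisson tail in Lemma 7(b) is at most $2/(a^2t)\le a$, and (4) gives
$$\log R(d,s)\le s(\ell+2)\le(1+6a)t\ell .$$
So $F_{M'}(T_\#\rho)\ge1-\varepsilon-4a$ for some $M'\le e^{(1+7a)t\ell}$. By (2),
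$$\mathrm{DoF}_{\varepsilon'}(T_\#\rho)\le M'/a\le e^{(1+\eta)t\ell}.$$

**Item (ii).** Use the block of Section 4 with
$$m=\lfloor(1-3a)t/a\rfloor,\qquad n=\lfloor d/m\rfloor,\qquad k=\lceil5\ell/a^2\rceil .$$
Then $(1-a)\ell\le\log n\le\ell$, $\ k\le n$ and $mk\le6t\ell/a^3$. Let $\rho=\rho_0^{\otimes m}$, and let $T$ apply $T_0$ to each block. Since $mk\le mn\le d$, padding with zeros puts both input and output in $\mathbb R^d$. Both have constant norm.

*The input.* It lies in $\mathbb R^{mk}$ and has squared norm $D_0=ma/\Lambda^2\le(1-3a)t/\Lambda^2$. Take $s=(1-2a)t/\Lambda^2$. Then $\mathbb P(\mathrm{Poi}(D_0)>s)\le\Lambda^2/(a^2t)\le a$, and
$$\log R(mk,s)\le s\log\big(e(1+12L/a^3)\big)\le(1-a)\frac t{\Lambda^2}\log L .$$
Lemma 7(b) and (2) give $\mathrm{DoF}_\varepsilon(\rho)\le R(mk,s)/a\le L^{t/\Lambda^2}$.

*The output.* Its eigenvalues are products of $m$ block eigenvalues. Choose one with probability equal to its value. The number of small factors is then binomial with parameters $m$ and $q$. By (3), it has mean at least $(1-7a)t$ and variance at most $t$.

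Hence spectral mass at least $1-a$ lies on eigenvalues that are at most
$$n^{-(1-8a)t}\le e^{-(1-9a)t\ell}.$$
It follows that
$$\lambda N_\lambda(T_\#\rho)\ge\frac{1-a}{1+e^{-at\ell}}\ge1-2a\qquad\text{for all }\lambda\ge e^{-(1-10a)t\ell}.\tag{11}$$
Since $1-2a\ge\varepsilon'$, we get $\mathrm{DoF}_{\varepsilon'}(T_\#\rho)\ge\varepsilon'e^{(1-10a)t\ell}\ge e^{(1-\eta)t\ell}$.

**Item (iii).** The output bound follows from (11). For the input, choose $c>0$ with $c\log(e(1+6/(a^3c)))\le a$, and take $s=ct\ell$. Then $R(mk,s)\le e^{at\ell}$. Since $D_0\le t\ell/L$, the Poisson Chernoff bound gives
$$\mathbb P(\mathrm{Poi}(D_0)>s)\le(eD_0/s)^s\le\big(e/(cL)\big)^{ct\ell}\le e^{-t\ell}\le\lambda .$$
By Lemma 7(b) and (1), $N_\lambda(\rho)\le e^{at\ell}+1\le\lambda^{-\eta}$. ∎

## D Proof of Theorem 3

The spectrum of $\rho^{\otimes n}$ is the $n$-fold product of the spectrum of $\rho$. By the law of large numbers, $F_{\lfloor e^{nh}\rfloor}(\rho^{\otimes n})$ tends to $1$ if $h>S(\rho)$, and to $0$ if $h<S(\rho)$.

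Let $\phi(x)=x\log(1+1/x)$. This function is increasing, with $\phi(0)=0$ and $\phi(\infty)=1$.

Suppose that, for all large $n$, at most $e^{nh}$ balls of squared radius $nD$ carry $\rho^{\otimes n}$-measure at least $1/4$. Let $T$ be a contraction into $\mathbb R^d$, applied to each factor. Use Lemma 7(b) and (4) in $\mathbb R^{nd}$ with degree $nD'$, and let $n\to\infty$ and then $D'\downarrow D$. This gives
$$S(T_\#\rho)\le h+D\log\big(e(1+d/D)\big)\le h+D\log(ed)+\phi(D).\tag{12}$$
Let $X\sim\rho$ and $V=\mathbb E|X-x_0|^2$, for any point $x_0$. A single ball suffices whenever $D>V$, so
$$S(T_\#\rho)\le V\log(ed)+\phi(V).\tag{13}$$

**Lower bound.** Take one block from Section 4, with $\Lambda=1$, $n=d$ and $k=\lceil5a^{-2}\log d\rceil$. Applying (13) to the identity of $\mathbb R^k$ gives $S(\rho_0)\le a\log(ek)+1$. By (3), the output entropy is at least $a(1-3a)\log d$. Let $d\to\infty$ and then $a\to0$.

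**Upper bound.** Fix $\eta\in(0,1/4)$. For large $d$, put
$$\gamma=\frac{\log d}{(\log\log d)^2},\qquad\kappa=\frac{\gamma\log\gamma+\log(ed)}{(1-\eta)\log\gamma}=\frac{1+o(1)}{1-\eta}\cdot\frac{\log d}{\log\log d}.$$
Let $D_*=S(\rho)/((1-\eta)\log\gamma)$. For $D>D_*$, Theorem 5 applied to $\rho^{\otimes n}$ supplies the cover needed for (12), with $h=\gamma D\log\gamma$. Letting $D\downarrow D_*$ gives $S(T_\#\rho)\le\kappa S(\rho)+\phi(D_*)$. If $V<D_*$, we use (13) instead. In both cases,
$$S(T_\#\rho)\le\kappa S(\rho)+\phi(V)\le\kappa S(\rho)+1.\tag{14}$$
If $S(\rho)\ge1/10$, the ratio is at most $\kappa+10$.

Now suppose that $S(\rho)<1/10$, and put $\omega=1-\mu_1$. Since $S(\rho)\ge-\log\mu_1$, we have $\omega\le1/10$. Every other eigenvalue is at most $\omega$, so $S(\rho)\ge\omega\log(1/\omega)$. For independent $X,X'\sim\rho$,
$$\mathbb E\big(1-e^{-|X-X'|^2}\big)=1-\operatorname{tr}\Sigma^2\le2\omega .$$
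Hence some $x_0$ satisfies $\mathbb E\min\{|X-x_0|^2,1\}\le4\omega$.

Split $\rho=(1-\pi)\rho_1+\pi\rho_2$ according to whether $|X-x_0|\le1$. Then $\pi\le4\omega$, and $\rho_1$ has $V\le7\omega$.

The operator $\mathbb E[\psi\otimes\psi]$ is affine in $\rho$. The entropy of a mixture of two density operators lies between their average entropy and that average plus the binary entropy $h_2(\pi)$ (Wehrl, 1978). Applying (14) to both parts therefore gives
$$S(T_\#\rho)\le\kappa S(\rho)+\phi(7\omega)+\pi+h_2(\pi).$$
The last three terms are $O(\omega\log(1/\omega))=O(S(\rho))$, with absolute constants. So the ratio is always at most $\kappa+O(1)$. Let $d\to\infty$ and then $\eta\to0$. ∎

## E Proof of Theorem 4

**Upper bound.** Put $a=(\varepsilon'-\varepsilon)/4$ and $M=\lceil\mathrm{DoF}_\varepsilon(\rho)/a\rceil\le2\,\mathrm{DoF}_\varepsilon(\rho)/a$. Let
$$\tau=a/M,\qquad A=\Big\{x:\int K(x,y)\,d\rho(y)>\tau\Big\}.$$
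By Schur's test, the kernel restricted to $A^c$ has operator norm at most $\tau$. Splitting $\mathbb E[\psi\otimes\psi]$ over $A$ and $A^c$ gives $F_M(\rho)\le\rho(A)+M\tau$. By (2), $\rho(A)\ge1-\varepsilon-2a$.

For $x\in A$,
$$\tau<\sum_{j\ge1}e^{-(j-1)/2}\rho\big(B(x,\sqrt j)\big),\qquad\text{while}\qquad\sum_{j\ge1}e^{-(j-1)/2}e^{j/4}<6 .$$
So $x$ belongs to some set $A_j:=\{x:\rho(B(x,\sqrt j))\ge\tau e^{j/4}/6\}$.

Take a maximal subset of $A_j$ with pairwise distances above $2\sqrt j$. The balls of radius $\sqrt j$ around its points are disjoint, so it has at most $6e^{-j/4}/\tau$ points. Thus $T(A_j)$ is covered by that many balls of squared radius $4\Lambda^2j$.

Apply Lemma 7(b) with $s_j=4\Lambda^2j/a$, bounding the Poisson tails by Markov's inequality. With $b=a/(32\Lambda^2)$ in (4), we obtain $F_{M'}(T_\#\rho)\ge1-\varepsilon-3a$ for some
$$M'\le\frac6\tau(1-e^{-b})^{-d}\sum_{j\ge1}e^{-j/8}\le\frac{48M}a(1-e^{-b})^{-d}.$$
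By (2),
$$\mathrm{DoF}_{\varepsilon'}(T_\#\rho)\le96\,a^{-3}(1-e^{-b})^{-d}\,\mathrm{DoF}_\varepsilon(\rho).$$
Since $b\ge a/32$, we have $-\log(1-e^{-b})=O_a(e^{-b})$, which proves the upper bound.

**Lower bound.** Let $C_0$ be the constant of Theorem 2 for $\eta=1/4$. Fix $L=\max\{C_0,16\}$, so that $(\log L)/L\le1/4$. Put $\ell=L/\Lambda^2$ and $t=de^{-\ell}$.

If $t\ge2C_0$, then Theorem 2(ii) applies, and the logarithm of the ratio is at least
$$\tfrac34t\ell-t\ell\,\frac{\log L}L\ge t=d\,e^{-L/\Lambda^2}.$$
If $t<2C_0$, a point mass gives the ratio $(1-\varepsilon')/(1-\varepsilon)$, which is at least a constant times $e^t$. ∎
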